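# The Exact Price of Regularization in Model Design for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

To design the rewards and transitions of a Markov decision process (MDP) by gradient methods, one replaces the rational agent with an entropy-regularized agent of inverse temperature $\epsilon$. We determine how much the resulting design loses when it is deployed against the rational agent. On well-posed instances, the worst-case loss is $\epsilon^{-\alpha}$ up to logarithms, where

$$\alpha=\frac{\ln(1/\gamma)}{\ln(|\mathcal A|/\gamma)},$$

$\gamma$ is the discount factor, and $|\mathcal A|$ is the number of actions. Hence $\epsilon$ must be exponential in the horizon, although the optimal *value* converges at rate $\tilde O(1/\epsilon)$. No Lipschitz smoothing of the agent that ignores the designer's objective has a better exponent. We also show that randomly perturbing the rewards makes every design problem well posed in expectation, whatever its dimension or parameterization, and that $\alpha$ remains the exact exponent after the perturbation. Finally, subtracting a small multiple of the designer's reward from the agent's reward during training reduces the loss to $O(\epsilon^{-1/2})$, with polynomial dependence on the horizon.

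## 1. Introduction

A Markov decision process (MDP) describes an agent who plans for its own benefit. A regulator who cares about the side effects of that plan can change the agent's rewards and transitions. Chen et al. (2022) formulated this task as a bilevel program and observed that the agent's best response is neither unique nor continuous in the design. They therefore added an entropy bonus to the agent's objective and optimized the design against the resulting smooth response. This substitution is now standard in bilevel reinforcement learning.

Consider a government that subsidizes a manufacturer to adopt a clean technology. Suppose that this technology can be operated in two equally profitable ways in every period. A regularized manufacturer collects an entropy bonus for that freedom, so the government finds that it can reduce the subsidy slightly. A rational manufacturer collects no such bonus and keeps the old technology. The computed subsidy is almost right, and so is the predicted optimal welfare, yet the policy fails. In Example 3.2, which has three states and discount factor $0.99$, this happens for every inverse temperature between $2$ and $10^{22}$.

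The difficulty is intrinsic to design. A designer who pays for incentives moves the agent toward indifference, where the regularized and rational responses differ most. This raises the question that we study: *how well does a design computed for the regularized agent perform against the rational agent for whom it was intended?*

We give a four-part answer for the total-reward design objective.

1. **Typical instances are well posed.** After independent perturbations of the rewards, the optimistic and pessimistic design values agree, with a linear modulus in expectation (Theorem 3.1). The bound does not depend on the family of designs.
2. **The loss is at most $\tilde O(\epsilon^{-\alpha})$** (Theorem 5.3). The main tool is an inequality that transfers estimates from the regularized agent to every rational agent without any action gap (Lemma 5.1).
3. **The exponent is exact.** It cannot be improved by any smoothing that ignores the designer's reward (Theorem 5.4). For entropy, the lower bound survives all reward perturbations of constant size (Theorem 5.5).
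4. **A small tilt removes the exponential dependence.** Training against a slightly hostile agent gives loss $O(\epsilon^{-1/2})$ at the same smoothness and cost per iteration (Theorem 5.6).

These results concern the error of the regularized formulation. They do not make its nonconvex upper level easy to solve, so our upper bounds carry the optimization error explicitly. Stationary points are treated in §6.1.

### 1.1. Related work

The closest result is Theorem 3.1 of Chen et al. (2022). It places the optimal regularized value between optimistic and pessimistic values of nearby unregularized problems. It bounds neither the distance between those values nor the performance of the computed design. Later algorithms find stationary points of the regularized objective (Thoma et al., 2024; Saxena et al., 2026). Zeng et al. (2026) let the regularization decay and, under a Polyak–Łojasiewicz-type condition, obtain stationarity for the objective with maximum-entropy tie-breaking. For a fixed MDP, the regularization error decays exponentially at an instance-dependent rate (Müller & Cayci, 2024). Such a bound is not uniform over designs, whose action gaps can shrink as $\epsilon$ grows.

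Sensitivity to the follower's model has been studied in reward design (Wu et al., 2024), Stackelberg games (Gan et al., 2023), and persuasion (Feng et al., 2024). Optimistic and pessimistic values coincide in generic bimatrix leadership games (von Stengel & Zamir, 2010). Theorem 3.1 is a quantitative counterpart for MDP design. Its proof adapts the one-coordinate conditioning used in isolation lemmas (Mulmuley et al., 1987; Beier & Vöcking, 2006). Lemma 5.1 is in the spirit of the exponential moment bound of Khas'minskii (1959), taken to the critical exponent for discounted MDPs. Tilting the follower against the leader is an idea of Molodtsov (1976); see also Loridan & Morgan (1996). Our contribution there is the rate under regularization and its separation from all untilted smoothings.

### 1.2. Notation

We write $z=(s,a)$ for a state-action pair, $\mathcal Z=\mathcal S\times\mathcal A$, and $(Pf)(z)=\sum_{s'}P(s'|z)f(s')$. The inner product on a finite set is $\langle\cdot,\cdot\rangle$. Throughout, $|\mathcal A|\ge2$, $\gamma\in(0,1)$, $\epsilon\ge 2$, and

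$$H=\frac1{1-\gamma},\qquad \alpha=\frac{\ln(1/\gamma)}{\ln(|\mathcal A|/\gamma)},\qquad \Delta_\epsilon=\frac{H\ln|\mathcal A|+\ln\epsilon}{\epsilon}.$$

As $\gamma\to1$, we have $\alpha\sim 1/(H\ln|\mathcal A|)$.

## 2. Background

### 2.1. Markov Decision Process

An MDP has finite state and action spaces, a kernel $P$, a reward $r$, a discount factor $\gamma$, and an initial distribution $\mathcal D_0$. Policies are stationary. A policy $\pi$ has value functions $V^\pi,Q^\pi$, advantage $A^\pi=Q^\pi-V^\pi$, and visitation measure $d^\pi(z)=\sum_{t\ge0}\gamma^t\,\mathbb P(z_t=z)$, whose total mass is $H$.

Let $V^*,Q^*$ be the optimal value functions. The *gap* of a pair is

$$G(s,a)=V^*(s)-Q^*(s,a)\ge0 .$$

A policy is optimal exactly when it uses only actions of gap zero.

### 2.2. Regularized Markov Decision Process

A regularized agent (Geist et al., 2019) pays $\epsilon^{-1}\sum_a\Omega(\pi(a|s))$ in each period. Unless stated otherwise, $\Omega(x)=x\ln x$. Its optimal values and policy then satisfy

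$$Q_\epsilon=r+\gamma PV_\epsilon,\qquad V_\epsilon(s)=\epsilon^{-1}\ln\sum_a e^{\epsilon Q_\epsilon(s,a)},\qquad \pi_\epsilon(a|s)=e^{\epsilon(Q_\epsilon(s,a)-V_\epsilon(s))}. \tag{1}$$

## 3. Problem Formulation

The designer chooses $\theta$ in a compact set $\mathcal X$. The kernel $P(\theta)$, the agent's reward $r(\theta)$, and the designer's reward $r_u(\theta)\in[0,1]^{\mathcal Z}$ are continuous in $\theta$. The analysis needs no convexity or differentiability. Both parties use the discount factor $\gamma$, and the designer's objective is

$$F(\theta,\pi)=H^{-1}\langle d^\pi,r_u(\theta)\rangle\in[0,1].$$

Let $V_u^\pi,Q_u^\pi\in[0,1]$ and $A_u^\pi$ be the value and advantage functions for the reward $r_u/H$. The performance difference lemma (Kakade & Langford, 2002) states that

$$F(\theta,\pi')-F(\theta,\pi)=\langle d^{\pi'},A_u^\pi\rangle. \tag{2}$$

Let $\Pi_\Delta(\theta)$ be the set of policies that use only actions of gap at most $\Delta$ under design $\theta$. Define

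$$F^+_\Delta(\theta)=\max_{\pi\in\Pi_\Delta(\theta)}F(\theta,\pi),\qquad F^-_\Delta(\theta)=\min_{\pi\in\Pi_\Delta(\theta)}F(\theta,\pi).$$

Both are values of MDPs with restricted action sets, so deterministic policies attain them.

The original MDP design problem (OMD) has optimistic value $\mathrm{OPT}=\sup_\theta F_0^+(\theta)$. The regularized problem (RMD) maximizes $F_\epsilon(\theta)=F(\theta,\pi_\epsilon(\theta))$. We measure a design by its *deployment regret*

$$\mathrm{Reg}(\theta)=\mathrm{OPT}-F_0^-(\theta).$$

Small regret means that $\theta$ is nearly optimal however the rational agent breaks ties.

**Well-posedness.** Small regret is possible only if tie-breaking has little effect on the optimal value. We measure that effect by

$$\Gamma(\Delta)=\sup_\theta F_\Delta^+(\theta)-\sup_\theta F^-_\Delta(\theta).$$

An instance is *$C$-well-posed* if $\Gamma(\Delta)\le C\Delta$ for all $\Delta\ge0$. Lemma B.1 gives the following form of the value bound of Chen et al. (2022):

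$$\Big|\max_\theta F_\epsilon(\theta)-\mathrm{OPT}\Big|\le\Gamma(\Delta_\epsilon)+H/\epsilon. \tag{3}$$

Our first theorem shows that a linear modulus is typical. Call an instance *$\phi$-perturbed* if the agent's reward is $r(z;\theta)+g(z)$, where the $g(z)$ are independent and have densities bounded by $\phi$. The designer sees $g$ before choosing $\theta$.

**Theorem 3.1 (Well-posedness after perturbation).** *For every $\phi$-perturbed instance and every $\Delta\ge0$,*

$$\mathbb E\,\Gamma(\Delta)\le C_\phi\Delta,\qquad C_\phi=2H\phi|\mathcal S||\mathcal A|.$$

*In particular, the optimistic and pessimistic values of the OMD are almost surely equal.*

*Proof.* See §A.1. □

The perturbation does not remove ties, since the designer may recreate them. The theorem says that the designer can also afford to break them. With (3), it shows that the optimal value converges at rate $O(\ln\epsilon/\epsilon)$ in expectation. The optimal design can behave very differently.

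**Example 3.2 (Paying with entropy).** There are two actions, and $\theta\in[-1,1]$. At the initial state, action $0$ pays $\theta$ and leads to an absorbing state where both actions pay $0$. Action $1$ pays $0$ and leads to an absorbing state where the actions pay $0$ and $-1$. In every period, the designer receives $(1-\theta)/4$, plus $1/2$ if the initial action is $0$.

If $p$ is the probability of initial action $0$, then $F=(1-\theta)/4+p/2$. Thus $\mathrm{OPT}=3/4$, the instance is $\tfrac12$-well-posed, and every $\theta<0$ has regret at least $1/4$.

Under entropy regularization,

$$\ln\frac p{1-p}=\epsilon\theta+\gamma H\ln\frac{2}{1+e^{-\epsilon}}.$$

For $\theta\ge0$ this gives $F_\epsilon'(\theta)\le-\tfrac14+\tfrac\epsilon2\,1.7^{-\gamma H}$. Every regularized optimum is therefore negative whenever $2\le\epsilon<1.7^{\gamma H}/2$.

Under the quadratic regularizer $\Omega(x)=x^2/2$, the probability $p$ is $(1+\epsilon\theta+\gamma H/4)/2$ clipped to $[0,1]$. If $\gamma>4/5$, some negative $\theta$ has $p=1$ and beats every nonnegative $\theta$. The regret is then at least $1/4$ for *every* $\epsilon\ge2$.

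## 4. Algorithm

We analyze the standard method together with a one-parameter modification. For a *tilt* $\lambda\ge0$, let $\pi_{\epsilon,\lambda}(\theta)$ be the policy (1) for the reward $r(\theta)-\lambda r_u(\theta)$, and set

$$F_{\epsilon,\lambda}(\theta)=F(\theta,\pi_{\epsilon,\lambda}(\theta)).$$

The tilt exists only in the designer's computation. The deployed agent receives $r(\theta)$.

When the model is differentiable and $\mathcal X$ is convex, the gradient formula of Chen et al. (2022, Lemma 4.1) applies to the tilted reward without change. This gives the following scheme, which at $\lambda=0$ is a projected form of their Algorithm 2.

> **Algorithm 1** Model design with a tilted regularized agent
>
> **Input:** $\epsilon$, tilt $\lambda$, step size $\eta$, number of iterations $T$, initial design $\theta_0$.
>
> **For** $t=0,\dots,T-1$:
> 1. Set $\tilde r=r(\theta_t)-\lambda r_u(\theta_t)$, and solve (1) with reward $\tilde r$ for $V,Q,\pi$.
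> 2. Solve $\nabla Q=\nabla\tilde r+\gamma(\nabla P)V+\gamma P\nabla V$, where $\nabla V(s)=\sum_a\pi(a|s)\nabla Q(s,a)$.
> 3. Compute $\nabla F=\sum_zd^\pi(z)\big[\nabla r_u/H+\epsilon A_u^\pi\nabla Q+\gamma(\nabla P)V_u^\pi\big](z)$.
> 4. Set $\theta_{t+1}=\mathrm{Proj}_{\mathcal X}(\theta_t+\eta\nabla F)$.
>
> **Output:** $\theta_T$.

The results below apply to the output of any method. We call $\hat\theta$ a *$\xi$-maximizer* of a function if its value is within $\xi$ of the maximum over $\mathcal X$.

## 5. Convergence Analysis

We first compare the two agents at a fixed design. We then find the exact rate without a tilt, and finally show how the tilt improves it.

### 5.1. Transfer at a Fixed Design

The regularized agent may rarely visit states on which a rational agent concentrates. The next lemma limits how rare those visits can be.

**Lemma 5.1 (Transfer inequality).** *Let $\pi^0$ be a deterministic optimal policy of an MDP, and let $c:\mathcal Z\to[0,1]$. Suppose that $D:\mathcal S\to[0,1]$ satisfies $D(s)\le c(z)+\gamma(PD)(z)$ for every $z=(s,\pi^0(s))$. Then*

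$$\langle\mathcal D_0,D\rangle\le\frac{4H}{\gamma}\,\langle d^{\pi_\epsilon},c\rangle^{\alpha}.$$

*Proof.* See §A.2. □

The constant and the exponent do not depend on $\epsilon$, the rewards, or the number of states. The lemma yields a certificate built from quantities that Algorithm 1 already computes.

**Corollary 5.2 (Certificate).** *Let $\sigma_\epsilon(\theta)=\langle d^{\pi_\epsilon},|A_u^{\pi_\epsilon}|\rangle$. For every design $\theta$ and every $\pi\in\Pi_0(\theta)$,*

$$|F(\theta,\pi)-F_\epsilon(\theta)|\le\frac{4H}\gamma\,\sigma_\epsilon(\theta)^\alpha .$$

*Proof.* Deterministic policies attain $F_0^\pm$, so we may take $\pi$ deterministic. At $z=(s,\pi(s))$, the function $W=V_u^\pi-V_u^{\pi_\epsilon}$ satisfies $W(s)=A_u^{\pi_\epsilon}(z)+\gamma(PW)(z)$. Apply Lemma 5.1 with $D=|W|$ and $c=|A_u^{\pi_\epsilon}|$. □

### 5.2. Convergence without a Tilt

**Theorem 5.3 (Regret of the RMD).** *Every $\xi$-maximizer $\hat\theta$ of $F_\epsilon$ satisfies*

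$$\mathrm{Reg}(\hat\theta)\le\frac{5H}{\gamma}\Big(\Gamma(\Delta_\epsilon)+\frac{2H}\epsilon+\xi\Big)^{\alpha}.$$

*On a $C$-well-posed instance, $\Gamma(\Delta_\epsilon)$ can be replaced by $C\Delta_\epsilon$. On a $\phi$-perturbed instance, the bound holds for $\mathbb E\,\mathrm{Reg}(\hat\theta)$ with $C_\phi\Delta_\epsilon$ in its place.*

*Proof.* See §A.3. □

Exact maximizers thus have regret $O((\ln\epsilon/\epsilon)^\alpha)$. The exponent is small at ordinary problem sizes. For $\gamma=0.8$ and $|\mathcal A|=1250$, the sizes of the taxation model of Chen et al. (2022), it is about $0.03$.

### 5.3. Optimality of the Exponent

One might hope that another regularizer does better. Fix $\gamma$ and $\mathcal A$. An *oblivious $L$-smoothing* is any map $R$ that assigns a policy to each kernel and reward, without seeing $r_u$, and satisfies

$$\max_s\big\|R(P,r)(\cdot|s)-R(P,r')(\cdot|s)\big\|_1\le L\|r-r'\|_\infty .$$

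Entropy regularization is an example with $L=\epsilon H$. The definition also covers other strongly convex regularizers, KL penalties to a fixed reference policy, and the softmax of $Q^*$.

**Theorem 5.4 (Lower bound for all oblivious smoothings).** *There are $c,L_0>0$, depending only on $\gamma$ and $|\mathcal A|$, with the following property. For every $L\ge L_0$ and every oblivious $L$-smoothing $R$, there is a $1$-well-posed instance on which every maximizer $\hat\theta$ of $F(\theta,R(P,r(\theta)))$ satisfies*

$$\mathrm{OPT}-F_0^+(\hat\theta)\ge c\,(L\ln L)^{-\alpha}.$$

*The instance has fixed deterministic transitions, and its rewards are affine in one scalar parameter.*

*Proof.* See §A.4. □

Entropy is therefore optimal among oblivious smoothings, up to logarithms. The instance in this theorem has built-in near-ties, which a perturbation would destroy. In the next theorem, the regularized designer creates the near-ties itself, whatever the perturbation.

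**Theorem 5.5 (Lower bound under all perturbations).** *There are $c,\epsilon_0>0$, depending only on $\gamma$ and $|\mathcal A|$, with the following property. For every $\epsilon\ge\epsilon_0$, there is an instance with $O(\ln\epsilon)$ states, fixed transitions, and rewards affine on a polytope $\mathcal X$, such that for every perturbation $g\in[-1,1]^{\mathcal Z}$, every maximizer $\hat\theta$ of $F_\epsilon$ satisfies*

$$\mathrm{OPT}-F^+_0(\hat\theta)\ge c\,\epsilon^{-\alpha}/\ln^4\epsilon .$$

*Proof.* See §A.5. □

Taking $g$ uniform shows that $\alpha$ is also exact for perturbed instances. Both lower bounds are minimax statements, in which the instance depends on the amount of smoothing. Both hold even if the rational agent breaks ties in the designer's favor.

### 5.4. Convergence with a Tilt

The tilted response has the same Lipschitz constant in $r$ as the untilted one. It escapes Theorem 5.4 because it uses $r_u$.

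**Theorem 5.6 (Regret of the tilted problem).** *Let $\lambda>0$. Every design satisfies*

$$F_0^-(\theta)\ge F_{\epsilon,\lambda}(\theta)-\frac{\ln|\mathcal A|}{\epsilon\lambda}. \tag{4}$$

*On a $C$-well-posed instance, take $\lambda=\sqrt{\ln|\mathcal A|/(CH\epsilon)}$. Then every $\xi$-maximizer $\hat\theta$ of $F_{\epsilon,\lambda}$ satisfies*

$$\mathrm{Reg}(\hat\theta)\le2\sqrt{\frac{CH\ln|\mathcal A|}{\epsilon}}+C\Delta_\epsilon+\frac H\epsilon+\xi .$$

*On a $\phi$-perturbed instance, the same holds in expectation with $C=C_\phi$.*

*Proof.* See §A.6. □

**How large must $\epsilon$ be?** Without a tilt, regret $\delta$ requires $\epsilon=\tilde\Theta(\delta^{-1/\alpha})$ in the worst case, and $1/\alpha$ grows like $H\ln|\mathcal A|$. With a tilt, $\epsilon=\tilde O((1+C)H\ln|\mathcal A|/\delta^2)$ suffices. This improves the exponent whenever $\gamma>1/|\mathcal A|$. The optimization error also enters linearly, and (4) certifies any output without assuming well-posedness. We do not know whether $1/2$ is the best exponent for smoothings that use $r_u$.

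## 6. Extensions

### 6.1. Stationary Points

Gradient methods usually return stationary points. Their predicted value also transfers, provided that the designer can adjust individual rewards.

Suppose that $\theta=(\theta',b)$, where $b\in\mathbb R^{\mathcal Z}$ has two effects. It is added to the agent's reward, and it lowers every entry of $r_u$ by a differentiable cost $\kappa(b)$ with $\|\nabla\kappa\|_1\le L_\kappa$.

**Corollary 6.1.** *If $\|\nabla_bF_\epsilon(\theta)\|_1\le\xi$, then every $\pi\in\Pi_0(\theta)$ satisfies*

$$|F(\theta,\pi)-F_\epsilon(\theta)|\le\frac{4H}\gamma\Big(\frac{2(L_\kappa+\xi)}{\epsilon}\Big)^\alpha .$$

*Proof.* See §A.7. □

### 6.2. Hardness without a Modulus

Equality of the optimistic and pessimistic values is not enough for any efficient method. This remains true for a single design parameter.

**Theorem 6.2.** *Fix a rational $\gamma\in(0,1)$. Consider instances with two actions, fixed transitions, $\mathcal X=[-1,1]$, and rewards affine in $\theta$. It is NP-hard to distinguish the case where $F_0^-(\theta)=1$ for some $\theta$ from the case where $F_0^+(\theta)=0$ for all $\theta$.*

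*Proof.* See §A.8. □

In both cases $\Gamma(0)=0$. The reduction uses the sawtooth construction familiar from ReLU networks (Telgarsky, 2016). Sugishita & Carvalho (2025) prove hardness with one upper-level variable for general bilevel linear programs.

## References

Beier, R. and Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

Chen, S., Yang, D., Li, J., Wang, S., Yang, Z., and Wang, Z. Adaptive model design for Markov decision process. In *ICML*, 2022.

Feng, Y., Ho, C.-J., and Tang, W. Rationality-robust information design: Bayesian persuasion under quantal response. In *SODA*, 2024.

Gan, J., Han, M., Wu, J., and Xu, H. Robust Stackelberg equilibria. In *EC*, 2023.

Geist, M., Scherrer, B., and Pietquin, O. A theory of regularized Markov decision processes. In *ICML*, 2019.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

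Khas'minskii, R. Z. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4, 1959.

Loridan, P. and Morgan, J. Weak via strong Stackelberg problem: New results. *Journal of Global Optimization*, 8, 1996.

Molodtsov, D. A. The solution of a class of non-antagonistic games. *USSR Computational Mathematics and Mathematical Physics*, 16, 1976.

Müller, J. and Cayci, S. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv preprint, 2024.

Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations. In *ICML*, 1999.

Saxena, N., Gaur, M., and Aggarwal, V. Hypergradient-based bilevel reinforcement learning with improved sample complexity. arXiv:2607.28849, 2026.

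Sugishita, N. and Carvalho, M. Complexity of bilevel linear programming with a single upper-level variable. arXiv preprint, 2025.

Telgarsky, M. Benefits of depth in neural networks. In *COLT*, 2016.

Thoma, V., Pasztor, B., Krause, A., Ramponi, G., and Hu, Y. Contextual bilevel reinforcement learning for incentive alignment. arXiv:2406.01575, 2024.

von Stengel, B. and Zamir, S. Leadership games with convex strategy sets. *Games and Economic Behavior*, 69, 2010.

Wu, S., Ma, H., Fu, J., and Han, S. Robust reward design for Markov decision processes. arXiv:2406.05086, 2024.

Zeng, S., Bhatt, S., Ganesh, S., and Koppel, A. A Hessian-free actor-critic algorithm for bi-level reinforcement learning with applications to LLM fine-tuning. arXiv:2601.16399, 2026.

## A. Proofs of Main Results

### A.1. Proof of Theorem 3.1

Enumerate $\mathcal Z=\{z_1,\dots,z_N\}$ and fix $v\in[0,1]$. A deterministic policy $\pi$ *uses* $(s,a)$ if $\pi(s)=a$. For $0\le j\le N$, call $(\theta,\pi)$ *$j$-admissible* if $\pi$ is deterministic, $F(\theta,\pi)>v$, and every pair $z_i$ not used by $\pi$ satisfies

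$$A^\pi(z_i)<-\Delta\quad\text{if } i\le j,\qquad\qquad A^\pi(z_i)\le H\Delta\quad\text{if } i>j .$$

Here $A^\pi$ is the agent's advantage under $P(\theta)$ and $r(\theta)+g$. Let $E_j$ be the event that some $(\theta,\pi)$ is $j$-admissible. It is a projection of a $\sigma$-compact set, hence measurable.

If $\pi\in\Pi_\Delta(\theta)$, then $A^\pi(s,a)\le V^*(s)-V^\pi(s)\le H\Delta$. Hence $\{\sup F_\Delta^+>v\}\subseteq E_0$. If $(\theta,\pi)$ is $N$-admissible, then $\pi$ is optimal and every other action has gap greater than $\Delta$. Thus $\Pi_\Delta(\theta)=\{\pi\}$, and $E_N\subseteq\{\sup F^-_\Delta>v\}$.

To bound $\mathbb P(E_{j-1}\setminus E_j)$, condition on all coordinates of $g$ except $x=g(z_j)$. For a policy that uses $z_j$, the two notions of admissibility coincide. On $E_{j-1}\setminus E_j$, the witness of $E_{j-1}$ therefore does not use $z_j$.

For a policy that does not use $z_j$, neither $V^\pi$ nor any $A^\pi(z_i)$ with $i\ne j$ depends on $x$. Moreover, $A^\pi(z_j)=x-t(\theta,\pi)$, where $t(\theta,\pi)$ does not depend on $x$.

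Let $t^*$ be the supremum of $t(\theta,\pi)$ over all such $(\theta,\pi)$ that meet every requirement except possibly the one at $z_j$. If there are none, the event is impossible. Otherwise $t^*$ is finite and does not depend on $x$. On $E_{j-1}\setminus E_j$, the witness gives $x\le t^*+H\Delta$, and the failure of $E_j$ gives $x\ge t^*-\Delta$. Therefore

$$\mathbb P(E_{j-1}\setminus E_j)\le\phi(H+1)\Delta.$$

Summing over $j$ yields $\mathbb P(\sup F^+_\Delta>v\ge\sup F^-_\Delta)\le2H\phi N\Delta$. Integrating over $v\in[0,1]$ completes the proof. □

### A.2. Proof of Lemma 5.1

Take $h$ from Lemma B.1 and $b,M$ from Lemma B.2. Define

$$x=\frac{h}{H\ln|\mathcal A|}\in[0,1],\qquad\psi=1+Mx\le\frac{2H}\gamma,\qquad\beta=\frac\alpha{1-\alpha}=\frac{\ln(1/\gamma)}{\ln|\mathcal A|}.$$

Fix a state $s$. Put $z=(s,\pi^0(s))$, $p=\pi_\epsilon(\pi^0(s)|s)$, and $y=\gamma(Px)(z)\le\gamma$. Below, $c$ and expressions $Pf$ are evaluated at $z$.

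Since $G(z)=0$, Lemma B.1 gives $\ln p=-H\ln|\mathcal A|\,(x(s)-y)$. Hence $y\le x(s)$ and $p^{-\beta}=e^{b(x(s)-y)}$. As $\gamma P\psi=\gamma+My$, Lemma B.2 shows that

$$\max\{1,\gamma P\psi\}\le p^\beta\psi(s). \tag{5}$$

Let $Y$ be the value function of $\pi_\epsilon$ for the reward $c$. Keeping only the action $\pi^0(s)$ in its Bellman equation gives

$$c+\gamma PY\le Y(s)/p. \tag{6}$$

Define the monotone $\gamma$-contraction $(\mathcal Tf)(s)=c+(1-c)\gamma Pf$, and let $W=\psi^{1-\alpha}Y^\alpha$. By Hölder's inequality, (5), and (6),

$$
\begin{aligned}
(\mathcal TW)(s)&\le\big(c+(1-c)\gamma P\psi\big)^{1-\alpha}\big(c+(1-c)\gamma PY\big)^\alpha\\
&\le\big(p^\beta\psi(s)\big)^{1-\alpha}\big(Y(s)/p\big)^\alpha=W(s).
\end{aligned}
$$

The powers of $p$ cancel because $\beta(1-\alpha)=\alpha$.

On the other hand, $D\le1$ implies $D(s)\le c+\gamma PD\le2c+(1-c)\gamma PD$. Thus $D/2\le\mathcal T(D/2)$. Iterating both inequalities places the fixed point of $\mathcal T$ between $D/2$ and $W$. Hence $D\le2W\le(4H/\gamma)Y^\alpha$.

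Finally, average over $\mathcal D_0$, and use Jensen's inequality with $\langle\mathcal D_0,Y\rangle=\langle d^{\pi_\epsilon},c\rangle$. □

### A.3. Proof of Theorem 5.3

Write $\Delta=\Delta_\epsilon$ and $\rho=\Gamma(\Delta)+2H/\epsilon+\xi$. We may assume $\rho\le1$. By Lemma B.1,

$$F_\epsilon(\hat\theta)\ge\sup F_\Delta^--H/\epsilon-\xi=\sup F_\Delta^+-\rho+H/\epsilon. \tag{7}$$

Since $F_\epsilon\le F^+_\Delta+H/\epsilon$ and $\mathrm{OPT}\le\sup F^+_\Delta$, it follows that

$$\mathrm{OPT}-F_\Delta^+(\hat\theta)\le\rho. \tag{8}$$

Now work at $\hat\theta$. Let $\pi^+\in\Pi_\Delta$ maximize the designer's value from every state, and define

$$c(z)=-A_u^{\pi^+}(z)\,\mathbf 1\{G(z)\le\Delta\}\in[0,1].$$

Pairs of gap greater than $\Delta$ have $d^{\pi_\epsilon}$-mass at most $H/\epsilon$. By (2) and (7),

$$\langle d^{\pi_\epsilon},c\rangle\le F_\Delta^+(\hat\theta)-F_\epsilon(\hat\theta)+H/\epsilon\le\rho.$$

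Let $\pi^0$ be a deterministic policy attaining $F_0^-(\hat\theta)$. The function $D=V_u^{\pi^+}-V_u^{\pi^0}$ takes values in $[0,1]$ and satisfies $D(s)=c(z)+\gamma(PD)(z)$ at $z=(s,\pi^0(s))$. Lemma 5.1 gives

$$F_\Delta^+(\hat\theta)-F_0^-(\hat\theta)\le(4H/\gamma)\rho^\alpha.$$

Add (8) and use $\rho\le\rho^\alpha$. The claim in expectation follows from Theorem 3.1 and Jensen's inequality. □

### A.4. Proof of Theorem 5.4

**The instance.** Write $m=|\mathcal A|$. Let $n$ be the least positive integer with $2(\gamma/m)^n\le1/(nmL)$, and put $\zeta=1/(nmL)$. For large $L$, we have $n=\Theta(\ln L)$, and minimality gives $(\gamma/m)^n\ge\gamma\zeta/(2m)$. Since $\alpha<1$, for large $L$,

$$\gamma^n=(\gamma/m)^{n\alpha}\ge\Big(\frac{\gamma\zeta}{2m}\Big)^\alpha\ge2\zeta. \tag{9}$$

The states form a complete $m$-ary tree of depth $n$. The agent starts at the root, its actions select children, and the leaves are absorbing. Starting at the root, repeatedly choose an action to which $R(P,0)$ gives probability at most $1/m$. This defines a path ending in a leaf $s_\star$.

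For $\theta\in[0,1]$, give reward $\zeta-\theta$ to the $n$ path actions and zero to all other pairs. The designer's reward is $r_u=1-\theta/2-\mathbf 1\{s=s_\star\}/2$.

**Well-posedness.** If $\theta<\zeta-\Delta$, leaving the path always has gap at least $\zeta-\theta>\Delta$. Every policy in $\Pi_\Delta(\theta)$ then reaches $s_\star$, so $F_\Delta^+(\theta)\le1-\gamma^n/2\le1-\zeta/2$. For all other $\theta$, we have $F_\Delta^+(\theta)\le1-(\zeta-\Delta)/2$.

If $\theta>\zeta+\Delta$, the path actions have gap $\theta-\zeta>\Delta$, so $F_\Delta^-(\theta)=1-\theta/2$. Hence $\Gamma(\Delta)\le\Delta$ for $\Delta<1/2$. For larger $\Delta$, use $\Gamma\le1/2$, which follows from $F(0,\cdot)\ge1/2$. The same calculation gives $\mathrm{OPT}\ge1-\zeta/2$.

**The smoothed optimum.** At $\theta=0$, each path action has probability at most $1/m+L\zeta/2=(1+\frac1{2n})/m$. The normalized visitation of $s_\star$ is thus at most $\sqrt e\,(\gamma/m)^n<\zeta$, and the smoothed objective exceeds $1-\zeta/2$.

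Every maximizer therefore has $\hat\theta<\zeta$. At such a design, every rational agent follows the path, so

$$\mathrm{OPT}-F_0^+(\hat\theta)\ge(\gamma^n-\zeta)/2\ge\gamma^n/4.$$

The claim follows from (9). □

### A.5. Proof of Theorem 5.5

Implied constants depend only on $\gamma$ and $m=|\mathcal A|$, and $\epsilon$ is taken large in terms of these. Let $n=\lceil\ln\epsilon/\ln(m/\gamma)\rceil$, so that

$$(\gamma/m)^n\le1/\epsilon,\qquad\gamma^n\ge\gamma\epsilon^{-\alpha}. \tag{10}$$

**The instance.** The actions are $0,\dots,m-1$. The states consist of a region $\mathcal R=\{s_1,\dots,s_{n+1},s_\perp\}$, a gate $s_{\rm in}$, and an outside state $s_{\rm out}$.

- The states $s_{n+1},s_\perp,s_{\rm out}$ are absorbing.
- For $i\le n$, action $0$ leads from $s_i$ to $s_{i+1}$. The other actions lead to $s_\perp$.
- At the gate, action $0$ leads to a uniformly random state of $\mathcal R$. The other actions lead to $s_{\rm out}$.
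- The initial state is $s_1$ or $s_{\rm in}$, each with probability $1/2$.

Let $\nu$ be the distribution on actions proportional to $(1+1/n,1,\dots,1)$. A design $(t,y)$ consists of a toll $y\in[-Y,Y]$, where $Y=20H^2$, and transfers $t(s,a)\in[-6H,6H]$ on $\mathcal R$ that are balanced:

$$\sum_a\nu(a)t(s,a)=0\quad\text{for every }s\in\mathcal R.$$

The agent's reward is $g+t$ on $\mathcal R$, is $g-y$ at $(s_{\rm in},0)$, and is $g$ elsewhere. With $k=1/(16HY)$ and $\tau=n^{-4}$, the designer's reward is

$$r_u=1-\tfrac13\Big[k(y+Y)+\mathbf 1\{z=(s_{\rm in},0)\}+\tau\mathbf 1\{s=s_{n+1}\}\Big].$$

Let $p$ be the probability of action $0$ at the gate, and let $q$ be the normalized visitation of $s_{n+1}$. The designer minimizes

$$\ell=3(1-F)=k(y+Y)+\frac p{2H}+\tau q.$$

Write $\bar V$ for the average of a function $V$ over $\mathcal R$. For the regularized agent, $\ln\frac p{1-p}=\epsilon(w(t)-y)$, where

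$$w(t)=g(s_{\rm in},0)+\gamma\bar V_\epsilon-\epsilon^{-1}\ln\sum_{a\ne0}e^{\epsilon g(s_{\rm in},a)}-\gamma V_\epsilon(s_{\rm out}).$$

We have $|V_\epsilon|\le8H^2$ on $\mathcal R$ and $|V_\epsilon(s_{\rm out})|\le2H$. Hence $|w(t)|\le13H^2\le Y-1$. Fix $g$ and a regularized optimum $(t,y)$.

**Step 1: the gate is almost closed.** With $t$ fixed, $\ell$ equals $ky+\kappa p$ plus a constant, where $\kappa\ge1/(2H)$. At toll $Y$, the entry probability is at most $e^{-\epsilon}$. If $p>1/2$, moving to toll $Y$ would reduce $\ell$ by at least

$$\frac{1/2-e^{-\epsilon}}{2H}-2kY>0.$$

Thus $p\le1/2$, which means $y\ge w(t)>-Y$. Either $y=Y$, or the first-order condition $k=\kappa\epsilon p(1-p)$ holds. In both cases $p\le1/\epsilon$.

**Step 2: the regularized policy is close to $\nu$.** Let $\mathcal H(\nu)$ be the entropy of $\nu$. Let $V^\circ$ be the regularized value of playing $\nu$ throughout $\mathcal R$, so that

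$$V^\circ(s)=\sum_a\nu(a)\,(g+\gamma PV^\circ)(s,a)+\mathcal H(\nu)/\epsilon.$$

It does not depend on $t$, because transfers are balanced. Thus $V_\epsilon\ge V^\circ$ and $|V^\circ|\le2H$. Averaging $V_\epsilon=Q_\epsilon-\epsilon^{-1}\ln\pi_\epsilon$ over $\nu$ and subtracting the last display gives

$$V_\epsilon(s)-V^\circ(s)\ge\epsilon^{-1}\mathrm{KL}\big(\nu\,\|\,\pi_\epsilon(\cdot|s)\big),\qquad s\in\mathcal R. \tag{11}$$

Define

$$t^\circ(s,a)=V^\circ(s)-(g+\gamma PV^\circ)(s,a)+\epsilon^{-1}\ln\nu(a).$$

These transfers are balanced and bounded by $6H$. Under them, $V^\circ$ and $\nu$ solve (1) on $\mathcal R$.

The toll $y^\circ=y-\gamma(\bar V_\epsilon-\bar V^\circ)$ lies in $[w(t^\circ),y]$, so it is feasible. The design $(t^\circ,y^\circ)$ has the same entry probability $p$. By (10) and Step 1, its visitation of $s_{n+1}$ satisfies

$$q^\circ\le\tfrac12(\gamma\nu(0))^n+\tfrac12p\le2/\epsilon.$$

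Optimality of $(t,y)$ now gives $k\gamma(\bar V_\epsilon-\bar V^\circ)\le2\tau/\epsilon$. By (11), every $s\in\mathcal R$ satisfies

$$\mathrm{KL}\big(\nu\,\|\,\pi_\epsilon(\cdot|s)\big)\le\frac{2(n+2)\tau}{k\gamma}=O(n^{-3}).$$

Since $\nu\ge1/(m+1)$, Pinsker's inequality yields $|\ln\pi_\epsilon(a|s)-\ln\nu(a)|=O(n^{-3/2})$ on $\mathcal R$.

**Step 3: the rational agent follows the chain.** By (1), the agent's reward equals $\epsilon^{-1}\ln\pi_\epsilon+V_\epsilon-\gamma PV_\epsilon$. The last two terms telescope in expectation (Ng et al., 1999). The optimal actions are therefore those of the reward $\ln\pi_\epsilon$.

For the reward $\ln\nu$, action $0$ is optimal throughout $\mathcal R$, and the other actions have gap $\ln(1+1/n)$. By Step 2, passing to $\ln\pi_\epsilon$ changes each optimal action value by $O(n^{-3/2})$. For large $\epsilon$, action $0$ remains uniquely optimal. Every rational response thus has

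$$\ell\ge k(y+Y)+\tau\gamma^n/2. \tag{12}$$

**Step 4: a better design exists.** Define

$$t'(s,a)=V^\circ(s)-(g+\gamma PV^\circ)(s,a)-\mathcal H(\nu)/\epsilon,\qquad y'=w(t)+\frac{H\ln m}\epsilon.$$

This design is feasible, and $y'\le y+O(1/\epsilon)$. Under $t'$, all policies on $\mathcal R$ have the same unregularized value $V^\circ-H\mathcal H(\nu)/\epsilon$. This is at most the value $V_\epsilon$ under $t$.

Removing regularization lowers the value of staying out at the gate by at most $(1+\gamma H)\ln m/\epsilon=H\ln m/\epsilon$. Staying out is therefore optimal at toll $y'$. Some rational response stays out and leaves the chain at $s_1$, and it has $\ell\le k(y+Y)+O(1/\epsilon)$.

Comparing with (12) and using (10),

$$\mathrm{OPT}-F_0^+(t,y)\ge\frac{\tau\gamma^n}6-O(1/\epsilon)\ge\frac{c\,\epsilon^{-\alpha}}{\ln^4\epsilon}.\qquad\square$$

### A.6. Proof of Theorem 5.6

Fix $\theta$, and let $J(\pi)=H^{-1}\langle d^\pi,r\rangle$. The policy $\tilde\pi=\pi_{\epsilon,\lambda}$ maximizes $J-\lambda F$ plus an entropy term in $[0,\ln|\mathcal A|/\epsilon]$. For every $\pi\in\Pi_0(\theta)$,

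$$J(\tilde\pi)-\lambda F(\theta,\tilde\pi)+\frac{\ln|\mathcal A|}\epsilon\ge J(\pi)-\lambda F(\theta,\pi).$$

Since $J(\pi)\ge J(\tilde\pi)$, this proves (4).

The tilt lowers each entry of $Q^*$ and $V^*$ by an amount in $[0,\lambda H]$, so it changes each gap by at most $\lambda H$. Apply Lemma B.1(ii) to the tilted MDP. It shows that $\tilde\pi$ puts mass at most $1/\epsilon$ on actions whose original gap exceeds $\Delta=\Delta_\epsilon+\lambda H$. Lemma B.1(iii) then gives $F_{\epsilon,\lambda}\ge F^-_\Delta-H/\epsilon$.

Together with (4) and $\mathrm{OPT}\le\sup F^+_\Delta$, this yields

$$\mathrm{Reg}(\hat\theta)\le\Gamma(\Delta_\epsilon+\lambda H)+\frac H\epsilon+\xi+\frac{\ln|\mathcal A|}{\epsilon\lambda}.$$

Substitute the bound on $\Gamma$, or on its expectation, and the stated value of $\lambda$. □

### A.7. Proof of Corollary 6.1

Let $f=\mathrm{sign}(A_u^{\pi_\epsilon})$ and $\bar f(s)=\sum_a\pi_\epsilon(a|s)f(s,a)$. Put $v=f-\gamma P\bar f$, so that $\|v\|_\infty\le2$.

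Perturb the agent's reward in direction $v$. Differentiating (1) shows that $Q_\epsilon$ has derivative $f$ and that $\ln\pi_\epsilon$ has derivative $\epsilon(f-\bar f)$. By (2), and because $A_u^{\pi_\epsilon}$ has mean zero in each state,

$$\langle\nabla_bF_\epsilon+\nabla\kappa,\,v\rangle=\epsilon\langle d^{\pi_\epsilon},A_u^{\pi_\epsilon}f\rangle=\epsilon\,\sigma_\epsilon(\theta).$$

Thus $\sigma_\epsilon(\theta)\le2(L_\kappa+\xi)/\epsilon$, and Corollary 5.2 applies. □

### A.8. Proof of Theorem 6.2

Say that a pair of states $(s^+,s^-)$ *represents* a function $f(\theta)$ at scale $\kappa>0$ if $f=\kappa\,(V^*(s^+)-V^*(s^-))$. We use three constructions. Unspecified rewards are zero, and a state without a choice has two identical actions.

- **Affine functions.** Two absorbing states with rewards $(1-\gamma)f$ and $0$ represent an affine $f$ at scale $1$.
- **Integer combinations.** Suppose that $(s_i^+,s_i^-)$ represents $f_i$ at scale $\kappa_i$. To represent $\sum_ik_if_i$, first swap the roles of $s_i^+$ and $s_i^-$ when $k_i<0$. Let new states $s^\pm$ move to $s_i^\pm$ with probability proportional to $|k_i|\kappa_i$. The new scale is $\sum_i|k_i|\kappa_i/\gamma$.
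- **Positive parts.** Let one new state choose between $s^+$ and $s^-$, and let another move to $s^-$. They represent $\max\{f,0\}$ at scale $\kappa/\gamma$.

These operations also give maxima, minima, and absolute values. A polynomial-size circuit with bounded integer coefficients produces a polynomial-size MDP. Indeed, each scale is a polynomial in $1/\gamma$ whose degree and coefficient lengths are polynomially bounded.

Given a 3-CNF formula on $n$ variables, set $x_1=\theta$ and $x_{i+1}=2-3|x_i|$. Give a literal the value $x_i$ or $-x_i$ according to its sign. Let $f(\theta)$ be the minimum over clauses of the largest literal value.

If the formula is unsatisfiable, the signs of the $x_i$ violate some clause, so $f\le0$ everywhere. Otherwise, fix a satisfying assignment. Choose $x_n=\pm1$ and then $x_i=\pm(2-x_{i+1})/3$, with the signs of that assignment. All $|x_i|$ lie in $[1/3,1]$, so $f(x_1)\ge1/3$.

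Represent $6f-1$ by $(s^+,s^-)$, and make two disjoint copies of the resulting MDP. At a new initial state, action $0$ leads to $s^+$ in the first copy, and action $1$ leads to $s^-$ in the second. The designer receives $1$ for initial action $0$ and throughout the first copy, and $0$ elsewhere.

If the formula is satisfiable, action $0$ is strictly optimal for some $\theta$. If it is not, action $1$ is strictly optimal for every $\theta$. □

## B. Technical Results

**Lemma B.1 (Regularized and rational responses).** *Let $h=\epsilon(V_\epsilon-V^*)$.*

*(i) We have $0\le h\le H\ln|\mathcal A|$ and $\ln\pi_\epsilon(a|s)=-\epsilon G(s,a)+\gamma(Ph)(s,a)-h(s)$.*

*(ii) In each state, $\pi_\epsilon$ puts mass at most $1/\epsilon$ on actions of gap greater than $\Delta_\epsilon$.*

*(iii) If in each state $\pi$ puts mass at most $1/\epsilon$ on actions of gap greater than $\Delta$, then $F_\Delta^-(\theta)-H/\epsilon\le F(\theta,\pi)\le F_\Delta^+(\theta)+H/\epsilon$.*

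*Proof.* The entropy bonus per period lies in $[0,\ln|\mathcal A|/\epsilon]$, which bounds $h$. The identity follows from (1) and $Q_\epsilon-Q^*=\gamma Ph/\epsilon$.

By (i), the mass in (ii) is at most $|\mathcal A|^{1+\gamma H}e^{-\epsilon\Delta_\epsilon}=1/\epsilon$.

For (iii), move the exceptional mass to an optimal action. This gives a policy in $\Pi_\Delta(\theta)$ within total variation $1/\epsilon$ of $\pi$ in each state. By (2) and $Q_u^\pi\in[0,1]$, the objective changes by at most $H/\epsilon$. □

**Lemma B.2 (A scalar inequality).** *Let $b=H\ln(1/\gamma)$ and $M=2H/\gamma-1$. If $0\le y\le x\le1$ and $y\le\gamma$, then*

$$\max\{1,\gamma+My\}\,e^{b(x-y)}\le1+Mx.$$

*Proof.* The inequality $\ln(1/\gamma)\le(1-\gamma)/\sqrt\gamma$ gives $b\gamma\le\sqrt\gamma\le1-1/(2H)$. Also $e^{b(1-\gamma)}=1/\gamma$. Hence

$$e^b=\frac{e^{b\gamma}}\gamma\le\frac1{\gamma(1-b\gamma)}\le1+M.$$

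By convexity, $e^{b(x-y)}\le e^{bx}\le1+Mx$. This handles the first term of the maximum.

For the second term, define $u(y)=(\gamma+My)e^{-by}$ and $v(x)=(1+Mx)e^{-bx}$. We must show that $u(y)\le v(x)$. The function $u$ is nondecreasing on $[0,\gamma]$, because there

$$e^{by}u'(y)\ge M-b\gamma(1+M)=(1+M)(1-b\gamma)-1\ge0.$$

If $x\le\gamma$, then $u(y)\le u(x)\le v(x)$. If $x\ge\gamma$, log-concavity gives $v(x)\ge\min\{v(\gamma),v(1)\}$. Now $v(\gamma)\ge u(\gamma)$, and

$$v(1)=(1+M)e^{-b}=\gamma(1+M)e^{-b\gamma}=u(\gamma).$$

Therefore $v(x)\ge u(\gamma)\ge u(y)$. □
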